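\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\slope}{slope}

\title{Linear Convergence of Distributed SP-ADMM for Joint Localization in WSNs with Almost All Range Measurements}
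\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors with uncertain positions and passive targets can be localized together from noisy ranges by SP-ADMM-JCNL, the distributed scaled proximal ADMM of Zhu, Shen, Liu and Varshney. Its known guarantee is convergence to a Karush--Kuhn--Tucker (KKT) point, with an $O(1/T)$ bound on the best optimality gap. We prove that the convergence is linear on every connected network, from every initial point, for all measurements outside an algebraic hypersurface. No rigidity or small-noise assumption is needed. The proof rests on a geometric fact: every quadratic function is Morse--Bott on a product of spheres with generic radii. The proximal parameter must exceed an explicit threshold, and we show that the dependence of this threshold on the algebraic connectivity has the optimal order. The same example shows that the parameter conditions first proposed for the algorithm do not ensure convergence. Finally, when one projection is replaced by a normalization, the algorithm converges linearly to a local minimizer of the original nonsmooth objective from almost every initial point.
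\end{abstract}

\section{Introduction}

\begin{table}[t]
\caption{Comparison of Convergence Guarantees ($\gamma$ is the algebraic connectivity)}
\label{tab}
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Aspect} & \textbf{Best previous result \cite{revised}} & \textbf{This paper}\\
\midrule
Threshold for $\rho$ & Given by a Lyapunov equation & Explicit, of optimal order in $\gamma$\\
Best gap, all measurements & $O(1/T)$ & $o(1/T^2)$\\
Iterates, almost all measurements & Convergent, no rate & Linearly convergent\\
Steps to gap $\epsilon$, almost all measurements & $O(1/\epsilon)$ & $O(\log(1/\epsilon))$\\
Limit & Clarke stationary point & Local minimizer (normalized\\
&& variant, almost every start)\\
\bottomrule
\end{tabular}
\end{table}

A wireless sensor network (WSN) often has two localization tasks. In the cooperative task, sensors estimate their own positions from a few anchors and from ranges to their neighbors. In the non-cooperative task, they estimate the positions of targets that neither compute nor communicate. Under Gaussian noise, both tasks lead to least squares problems that are non-convex and nonsmooth.

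Distributed methods either solve a convex relaxation \cite{simonetto,soares} or work on the non-convex problem itself \cite{gss,zhang}. The scaled proximal ADMM (SP-ADMM) of Zhang et al.\ \cite{zhang} is of the second kind and has closed-form local updates. Zhu et al.\ \cite{source} extended it to joint cooperative and non-cooperative localization (JCNL). Their main theorem states convergence to a KKT point at the rate $O(1/T)$ under explicit parameter conditions. A later version of their paper \cite{revised} replaces those conditions by an implicit threshold. It proves convergence of the whole sequence, Clarke stationarity of the limit, and the same $O(1/T)$ bound.

Faster rates for range fitting are known under nondegeneracy assumptions. Examples are local strong convexity for one source with small noise \cite{pun}, and an eigenvalue condition at the limit of the majorization method \cite{dl88,dl24}. Classical genericity theorems \cite{spingarn,dil} produce nondegeneracy by adding a generic linear term to the objective. Noise in the ranges is a more restricted perturbation: in a flexible network, for instance, the minimizers need not become isolated. Other generic results cover zero-residual minimizers of least squares problems \cite[Proposition 3.4]{josz}, or optimizers of Burer--Monteiro problems with generic cost and large rank \cite{erdogdu}. We know of no earlier result that covers all critical points of all networks. As for the quality of the limit, local minimizers are known to be points of differentiability \cite{dl84}, and Gur and Sabach \cite{gur} give a separate procedure for leaving nondifferentiable saddle points.

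In this article we show that measurement noise alone makes SP-ADMM-JCNL converge linearly. Table~\ref{tab} compares the guarantees. The contributions are the following.
\begin{itemize}
\item For almost all measurements, the unmodified algorithm converges linearly from every initial point, and its optimality gap exceeds $\epsilon$ in only $O(\log(1/\epsilon))$ iterations (Theorem~\ref{thm:linear}). The main new tool is Lemma~\ref{lem:mb}, on quadratic functions over spheres with generic radii.
\item We give an explicit threshold for the proximal parameter that is valid for all measurements (Theorem~\ref{thm:global}). Without targets it does not depend on the graph. With targets it grows like $1/\gamma$, and a ring network shows that this growth is necessary (Theorem~\ref{thm:ring}). The ring is also a counterexample to convergence under the conditions of \cite{source}.
\item After a one-line change, the algorithm converges linearly to a local minimizer of the original objective from almost every initial point, with no escape procedure (Theorem~\ref{thm:min}).
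\end{itemize}

Several ingredients are borrowed. The potential function is of the type introduced in \cite{proxpda} and used in \cite{zhang,source}. The reduced function $g$ appears in \cite{revised}. It is standard that the Morse--Bott property gives a {\L}ojasiewicz inequality \cite{feehan,rebjock}, and that such an inequality gives finite length and a rate \cite{attouch}. Saddle avoidance follows the stable manifold strategy of \cite{lee}, which was applied to primal-dual methods in \cite{hrl}. Unit edge directions were used for localization in \cite{halsted}.

\section*{Synopsis}
Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:conv} states the convergence results. Section~\ref{sec:ex} tests their hypotheses on two networks, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
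\subsection{Notation}
We write $\|h\|_P^2=\ip{h}{Ph}$, and $|A|$ is the entrywise absolute value of a matrix $A$. The closed unit ball of $\R^n$ is $\mathcal B$. For a closed convex set or a smooth manifold $\cC$, the normal cone is $\mathsf N_{\cC}$ and the nearest-point map is $\proj_{\cC}$. For a sequence, $\Delta z^t=z^t-z^{t-1}$. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Problem Statement}
The sensors form a connected graph on $\cN=\{1,\dots,N\}$, $N\ge2$. Sensor $i$ has position $x_i\in\R^n$, neighbor set $\cN_i$ and degree $N_i\le N_{\max}$. The algebraic connectivity $\gamma$ is the smallest positive eigenvalue of the graph Laplacian, so $\gamma\le2N_{\max}$. A nonempty set $\mathcal A$ of anchors has known positions $a_l$. The targets $k\in\cM=\{1,\dots,M\}$, $M\ge0$, have positions $y_k$. Sensor $i$ observes the targets in $\cM_i$, and every target is observed by some sensor.

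The measured ranges are $d_{i,j}=d_{j,i}$ for $j\in\cN_i$ and $r_{i,k}$ for $k\in\cM_i$. We assume that they are positive. List them, once each, as $d=(d_1,\dots,d_m)$, with maximum $d_{\max}$. Let $\theta$ collect the unknown positions. For measurement $e$, let $\xi_e(\theta)$ be the corresponding difference $x_i-x_j$ or $x_i-y_k$. The JCNL problem of \cite{source} is
\begin{equation}\label{orig}
\min_\theta\ f(\theta):=\frac12\sum_{e=1}^m\alpha_e\big(\|\xi_e(\theta)\|-d_e\big)^2,
\end{equation}
where $\alpha_e=2$ for sensor--sensor ranges and $\alpha_e=1$ for sensor--target ranges.

\subsection{Problem Reformulation}
Sensor $i$ stores $x_i$, estimates $y_{i,k}$ of all targets, and copies $p^\pm_{i,j}$ and $q^\pm_{i,j,k}$ for $j\in\cN_i$ and $k\in\cM$. Let $z$ stack these variables. Define
\begin{align*}
Hz&=\big((x_i-p^+_{i,j})_{j\in\cN_i},\ (x_i-y_{i,k})_{k\in\cM_i}\big)_{i\in\cN},\\
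Az&=\big(x_i-p^-_{i,j},\ (y_{i,k}-q^-_{i,j,k},\ y_{i,k}-q^+_{i,j,k})_{k\in\cM}\big)_{i\in\cN,\,j\in\cN_i}\in\R^\ell,\\
\cZ&=\{z:\ x_l=a_l\ (l\in\mathcal A),\ \ p^+_{i,j}=p^-_{j,i},\ \ q^+_{i,j,k}=q^-_{j,i,k}\}.
\end{align*}
The set $\cZ$ is the one enforced by the closed-form updates of \cite{source}, written as in \cite{revised}. Let $\cT$ be its direction space and put $\cK=\cT\cap\ker A$.

The points of $\cZ\cap\ker A$ are in affine bijection with the vectors $\theta$. At such a point, the $\R^n$-block $b$ of $Hz$ equals $\varsigma_b\xi_{e(b)}(\theta)$, for a fixed sign $\varsigma_b$ and a measurement $e(b)$. Measurement $e$ owns $\alpha_e$ blocks. Let $D$ multiply block $b$ by $d_b:=d_{e(b)}$. Let $\cW$ and $\cS$ be the products, over all blocks, of unit balls and of unit spheres. Since $\|\xi\|=\max_{w\in\mathcal B}\ip w\xi$, problem \eqref{orig} is equivalent to
\begin{equation}\label{ref}
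\min_{z\in\cZ,\ w\in\cW}\ G(z,w):=\tfrac12\|Hz\|^2-\ip{Dw}{Hz}\quad\text{subject to }Az=0.
\end{equation}
We omit the dummy blocks that \cite{source} attaches to unobserved targets, since they affect no other variable. A KKT point is a triple $(z,w,\lambda)\in\cZ\times\cW\times\R^\ell$ with
\begin{equation}\label{kkt}
H^T(Hz-Dw)+A^T\lambda\in\cT^\perp,\qquad Az=0,\qquad DHz\in\mathsf N_{\cW}(w).
\end{equation}

\section{The SP-ADMM-JCNL Algorithm}\label{sec:alg}
Fix $c,\rho>0$ and put
\[
\cL(z,w,\lambda)=G(z,w)+\ip\lambda{Az}+\tfrac c2\|Az\|^2,\qquad P=c|A^TA|+|H^TH|.
\]
The matrix $P$ is written $cB^TB$ in \cite{source}. With $\cC=\cW$, SP-ADMM-JCNL updates $s^t=(z^t,w^t,\lambda^t)$ by
\begin{subequations}\label{alg}
\begin{align}
z^{t+1}&=\arg\min_{z\in\cZ}\ \cL(z,w^t,\lambda^t)+\tfrac12\|z-z^t\|_P^2,\label{algz}\\
w^{t+1}&=\proj_{\cC}\big(w^t+\rho^{-1}DHz^{t+1}\big),\label{algw}\\
\lambda^{t+1}&=\lambda^t+cAz^{t+1}.
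\end{align}
\end{subequations}
In \cite{source} one takes $\lambda^0=0$. We allow any $s^0$.

The Hessian $U=H^TH+cA^TA+P$ of \eqref{algz} is diagonal and positive definite, so each step is local and in closed form. Its entries are $2c$ on $p^-_{i,j}$ and on $q^\pm_{i,j,k}$, and $2$ on $p^+_{i,j}$. The entry on $y_{i,k}$ is $4cN_i+2$ if $k\in\cM_i$, and $4cN_i$ otherwise. The optimality conditions of the two primal steps are
\begin{align}
H^T(Hz^{t+1}-Dw^t)+A^T\lambda^{t+1}+P\Delta z^{t+1}&\in\cT^\perp,\label{optz}\\
DHz^{t+1}-\rho\Delta w^{t+1}&\in\mathsf N_{\cC}(w^{t+1}).\label{optw}
\end{align}

\begin{Remark}
The \emph{normalized algorithm} is \eqref{alg} with $\cC=\cS$. It divides each block $\tilde w_b$ of $w^t+\rho^{-1}DHz^{t+1}$ by $\|\tilde w_b\|$ in place of $\max\{1,\|\tilde w_b\|\}$. If $\tilde w_b=0$, it returns a fixed unit vector. The computation and communication costs are unchanged.
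\end{Remark}

\section{Convergence Analysis}\label{sec:conv}
The graph enters the parameter condition only through
\begin{equation}\label{Gamma}
\Gamma=\begin{cases}2+2/c,&M=0,\\[2pt]\max\big\{2+2/c,\ (12N_{\max}+2/c)/\gamma\big\},&M\ge1.\end{cases}
\end{equation}

\begin{Lemma}\label{lem:graph}
{\rm(a)} $P$ is positive semidefinite, and positive definite on $\cT$. The map $H$ is injective on $\cK$.
{\rm(b)} For every $\mu\in A\cT$ there is $h\in\cT$ with $Ah=\mu$ and $\|h\|_U^2\le c\Gamma\|\mu\|^2$.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:graph}.\end{proof}

By part (a), the reduced function $g$ below is a quadratic polynomial. We define it together with its slope:
\[
g(w)=\min\{G(z,w):z\in\cZ,\ Az=0\},\qquad \slope_{\cC}(w)=\dist\big(-\nabla g(w),\mathsf N_{\cC}(w)\big).
\]
Let $\delta_t=\|\Delta s^t\|$. The optimality gap of \cite{source} and our potential function are
\begin{align*}
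\cG^t&=\big\|z^t-\proj_{\cZ}\big(z^t-\nabla_zG(z^t,w^t)-A^T\lambda^t\big)\big\|^2+\|Az^t\|^2+\|\Delta w^t\|^2,\\
\cP^t&=\cL(s^t)+\kappa\big(\|\Delta z^t\|_P^2+c^{-1}\|\Delta\lambda^t\|^2+\|D\Delta w^t\|^2\big).
\end{align*}

\begin{Lemma}\label{lem:descent}
Let $\bar\rho=\rho$ if $\cC=\cW$, and $\bar\rho=\rho/2$ if $\cC=\cS$. Suppose that $\Gamma<\kappa<\bar\rho/d_{\max}^2$. There are constants $a,C>0$, independent of $s^0$, such that for all $t\ge1$,
\begin{gather}
\cP^t-\cP^{t+1}\ge a\delta_{t+1}^2,\qquad \cP^t\ge\underline{\cP}:=-\tfrac12\textstyle\sum_bd_b^2,\label{descent}\\
\cG^t+|\cP^t-g(w^t)|+\slope_{\cC}(w^t)^2\le C\delta_t^2.\label{track}
\end{gather}
\end{Lemma}
\begin{proof}See Appendix~\ref{app:descent}.\end{proof}

\begin{Theorem}[Global Convergence]\label{thm:global}
Let $\rho>\Gamma d_{\max}^2$. From every initial point, the sequence generated by SP-ADMM-JCNL has finite length and converges to a KKT point of \eqref{ref}. The limiting positions are Clarke stationary for \eqref{orig}, and $\min_{1\le t\le T}\cG^t=o(1/T^2)$.
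\end{Theorem}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

A linear rate requires more information about $g$. After the variables $w_b$ are rescaled, the measurements appear only as the radii of the constraints. This motivates the next lemma, in which the objective is arbitrary and only the radii are generic.

\begin{Lemma}[Generic Radii]\label{lem:mb}
Let $\phi$ be a polynomial of degree at most two on $\R^{n_1}\times\dots\times\R^{n_m}$, and let $\Sigma_d=\{v:\|v_e\|=d_e,\ 1\le e\le m\}$. There is a nonzero polynomial $\Xi$ such that the following hold whenever $d\in(0,\infty)^m$ and $\Xi(d)\ne0$.
\begin{itemize}
\item[\rm(a)] Every critical point of $\phi|_{\Sigma_d}$ lies on a submanifold of critical points whose tangent space there is the kernel of the Riemannian Hessian. That is, $\phi|_{\Sigma_d}$ is Morse--Bott.
\item[\rm(b)] The set $\cV$ of critical values is finite, and $\dist(\phi(v),\cV)\le C\|\grad\phi(v)\|^2$ on $\Sigma_d$, where $\grad$ is the Riemannian gradient.
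\item[\rm(c)] Every critical point with positive semidefinite Riemannian Hessian is a local minimizer on $\Sigma_d$.
\end{itemize}
\end{Lemma}
\begin{proof}See Appendix~\ref{app:mb}.\end{proof}

We apply the lemma to
\begin{equation}\label{phi}
\phi(v)=\min_\theta\sum_{e=1}^m\alpha_e\Big(\tfrac12\|\xi_e(\theta)\|^2-\ip{v_e}{\xi_e(\theta)}\Big).
\end{equation}
We regard $\phi$ as a function of the blocks $(v_e,\sigma_e)\in\R^{n+1}$ that does not depend on the slack variables $\sigma_e$. It is determined by the measured pairs and the anchor positions, and it does not involve $d$.

\begin{Definition}
The measurement vector $d$ is \emph{generic} if $\Xi(d)\ne0$, where $\Xi$ is the polynomial given by Lemma~\ref{lem:mb} for \eqref{phi}.
\end{Definition}

The other vectors form a Lebesgue null set. Hence, for any true positions and any positive variances, the Gaussian measurements of \cite{source}, conditioned to be positive, are generic with probability one.

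\begin{Lemma}\label{lem:eb}
If $d$ is generic, there are a finite set $\cV\subset\R$ and a constant $C$ such that
\begin{equation}\label{eb}
\dist(g(w),\cV)\le C\slope_{\cW}(w)^2\qquad\text{for all }w\in\cW.
\end{equation}
\end{Lemma}
\begin{proof}See Appendix~\ref{app:eb}.\end{proof}

Inequality \eqref{eb} also covers saddle points, non-isolated solutions, and points where $f$ is not differentiable. It yields the main result.

\begin{Theorem}[Linear Convergence]\label{thm:linear}
Let $d$ be generic and $\rho>\Gamma d_{\max}^2$. There are $\beta_0\in(0,1)$ and $K<\infty$, independent of the initial point, such that SP-ADMM-JCNL has the following properties for every $s^0$.
\begin{itemize}
\item \textbf{Linear Rate:} $\|s^t-s^*\|=O(\beta_0^t)$ for a KKT point $s^*$ of \eqref{ref}, and $\cG^t=O(\beta_0^{2t})$.
\item \textbf{Iteration Count:} for every $\epsilon\in(0,\frac12]$,
\[
\#\{t\ge1:\cG^t>\epsilon\}\le K\log\frac{1+\|s^0\|^2}{\epsilon}.
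\]
\end{itemize}
\end{Theorem}
\begin{proof}See Appendix~\ref{app:linear}.\end{proof}

\begin{Remark}
The linear rate also holds in the setting of \cite{revised}, which doubles the weight of the target terms and assumes $\rho>\rho_0(c)$ for an implicit $\rho_0$. Positive weights change only $\phi$ and the constants in the proof of Lemma~\ref{lem:eb}. The proof of \cite[Theorem 1]{revised} provides a potential $\Psi^t$, bounded below, such that $\delta_{t+1}^2$, $|\Psi^{t+1}-g(w^{t+1})|$ and $\slope_{\cW}(w^{t+1})^2$ are at most $C(\Psi^t-\Psi^{t+1})$. The rate argument in Appendix~\ref{app:linear} uses nothing else.
\end{Remark}

The limit in Theorem~\ref{thm:linear} may be a saddle point. Normalization and a random start exclude this.

\begin{Theorem}[Convergence to Local Minimizers]\label{thm:min}
Let $n\ge2$, let the anchors have distinct positions, let $d$ be generic, and let $\rho>2\Gamma d_{\max}^2$. For almost every $s^0\in\cZ\times\cS\times\R^\ell$, the normalized algorithm converges linearly to a KKT point of \eqref{ref}. The limiting positions $\theta^*$ are a local minimizer of \eqref{orig}, and $\xi_e(\theta^*)\neq0$ for all $e$.
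\end{Theorem}
\begin{proof}See Appendix~\ref{app:min}.\end{proof}

The random start includes $\lambda^0$, which may be drawn from an arbitrarily small neighborhood of zero.

\section{Analytical Examples}\label{sec:ex}
\subsection{Parameter Selection on a Ring Network}
Let $n=2$ and let the graph be a cycle. All $N$ sensors are anchors at the origin, all observe one target, and all measured ranges equal $1$. Here $\gamma=4\sin^2(\pi/N)$. For $N\ge6$, Theorem~\ref{thm:global} gives convergence when $\rho>(24c+2)/(c\gamma)$.

\begin{Theorem}[Necessity of the Threshold]\label{thm:ring}
For each $c>0$ there is a constant $C_c$ with the following property. If $N\ge C_c$ and $C_c\le\rho<1/(c\gamma)$, then on this ring SP-ADMM-JCNL has an initial point with $z^0\in\cZ$, $w^0\in\cW$ and $\lambda^0=0$ for which $Az^t\not\to0$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:ring}.\end{proof}

On long rings, the threshold of Theorem~\ref{thm:global} is therefore optimal up to the factor $24c+2$.

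\begin{Remark}
On this ring the three parameter conditions of \cite{source} hold with $\kappa_1=36(1+1/c)$, $\kappa_2=2N\kappa_1$ and $\rho=4(2N+1)\kappa_1$. This $\rho$ is linear in $N$, while $1/(c\gamma)\ge N^2/(4\pi^2c)$. So for large $N$ those conditions imply neither consensus nor convergence, and they had to be replaced. The step that fails is inequality (B.32) of \cite{source}, which bounds the square of one linear functional from below by a multiple of the squared norm. The theorem of \cite{revised} does not use those conditions.
\end{Remark}

\subsection{An Exceptional Measurement Vector}
Genericity cannot be dropped from Lemma~\ref{lem:eb}. Take two adjacent anchors at $(\pm1,0)$ and one target at measured range $1$ from both. Set the two sensor--sensor blocks of $w$ to their optimal unit vectors, and the two target blocks to $(\pm\cos\psi,-\sin\psi)$. The minimizing target position is $(0,\sin\psi)$. For small $\psi$,
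\[
g(w)=\text{const}+(1-\cos\psi)^2,\qquad\slope_{\cW}(w)^2=2\sin^2\psi\,(1-\cos\psi)^2.
\]
Letting $\psi\to0$ shows that \eqref{eb} fails for every finite set $\cV$.

\section{Conclusion}\label{sec:con}
For almost all range measurements, SP-ADMM-JCNL converges linearly on every connected network once $\rho$ exceeds an explicit threshold. The order of this threshold in the algebraic connectivity cannot be improved if convergence is required for all measurements. The normalized algorithm also reaches a local minimizer from almost every start. Two questions remain. The constants $\beta_0$ and $K$ come from a compactness argument, and we have no explicit bounds for them. We have also not proved Theorem~\ref{thm:min} for the ball projection or for the fixed choice $\lambda^0=0$.

\setcounter{section}{0}
\renewcommand\thesection{A.\arabic{section}}

\section{Proof of Lemma \ref{lem:graph}}\label{app:graph}
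(a) Form an auxiliary graph whose vertices are the $\R^n$-components of $z$, merging the copies that are equated in $\cZ$. Each block row of $A$ or $H$ is a difference of two components and defines an edge. This graph is connected, because the sensor graph is connected and every target is observed. The sign pattern of the rows gives $P=c|A|^T|A|+|H|^T|H|\succeq0$.

Let $h\in\cT$. If $\|h\|_P=0$, adjacent components of $h$ are opposite. If $Ah=0$ and $Hh=0$, they are equal. In both cases $h=0$, since $h$ vanishes at an anchor.

(b) Choose $h\in\cT$ with $Ah=\mu$, and name its components like those of $z$. After subtracting an element of $\cK$, we may assume that $x_i=0$ for all $i$ and $\sum_iy_{i,k}=0$ for all $k$. The sensor variables then contribute $\sum\|p^-_{i,j}\|^2$ to $\|Ah\|^2$, and $2c+2\le c\Gamma$ times as much to $\|h\|_U^2$.

Fix a target and drop its index. Put
\[
E=\sum_{\{i,j\}}\|y_i-y_j\|^2,\qquad R=\sum_{(i,j)}\big\|q^-_{i,j}-\tfrac12(y_i+y_j)\big\|^2,
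\]
where the sums run over undirected and directed edges, respectively. Since $q^+_{j,i}=q^-_{i,j}$, this target contributes
$\sum_{(i,j)}(\|y_i-q^-_{i,j}\|^2+\|y_j-q^-_{i,j}\|^2)=E+2R$ to $\|Ah\|^2$. Moreover,
$\sum_{(i,j)}\|q^-_{i,j}\|^2\le2\sum_iN_i\|y_i\|^2+2R$ and $\sum_i\|y_i\|^2\le E/\gamma$. Its contribution to $\|h\|_U^2$ is thus at most
\[
\sum_i(4cN_i+2)\|y_i\|^2+4c\sum_{(i,j)}\|q^-_{i,j}\|^2\le\frac{12cN_{\max}+2}{\gamma}E+8cR\le c\Gamma(E+2R).
\]
The last step uses $\Gamma\ge12N_{\max}/\gamma\ge6$. Adding the contributions proves (b). \qed

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}
\emph{Descent.} Fix $t\ge1$, so that $z^t\in\cZ$ and $w^t\in\cC$. Step \eqref{algz} lowers $\cL$ by at least $\frac12\|\Delta z^{t+1}\|_U^2$. Step \eqref{algw} lowers it by $\ip{DHz^{t+1}}{\Delta w^{t+1}}\ge\bar\rho\|\Delta w^{t+1}\|^2$. For $\cW$ this inequality follows from \eqref{optw}. For $\cS$ it follows by comparing the nearest point $w^{t+1}$ with $w^t$. Including the dual step, we get
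\begin{equation}\label{Ldiff}
\cL(s^{t+1})-\cL(s^t)\le-\tfrac12\|\Delta z^{t+1}\|_U^2-\bar\rho\|\Delta w^{t+1}\|^2+c^{-1}\|\Delta\lambda^{t+1}\|^2.
\end{equation}
Put $u_1=H\Delta z^{t+1}-D\Delta w^t$, $u_2=\Delta z^{t+1}-\Delta z^t$ and $R=\|u_1\|^2+\|u_2\|_P^2$. Subtracting two consecutive instances of \eqref{optz} gives
\begin{equation}\label{diff}
H^Tu_1+A^T\Delta\lambda^{t+1}+Pu_2\in\cT^\perp.
\end{equation}
Take the inner product with $2\Delta z^{t+1}\in\cT$. Use $cA\Delta z^{t+1}=\Delta\lambda^{t+1}-\Delta\lambda^t$, and apply $2\ip{x}{x-y}=\|x\|^2-\|y\|^2+\|x-y\|^2$ to each of the three terms. With $E^t=\|\Delta z^t\|_P^2+c^{-1}\|\Delta\lambda^t\|^2$, this gives
\begin{equation}\label{energy}
E^{t+1}-E^t+R\le\|D\Delta w^t\|^2.
\end{equation}

Since $\cZ$ meets $\ker A$, we have $\Delta\lambda^{t+1}=cAz^{t+1}\in A\cT$. Test \eqref{diff} with the vector $h$ of Lemma~\ref{lem:graph}(b) for $\mu=\Delta\lambda^{t+1}$. The Cauchy--Schwarz inequality gives $\|\Delta\lambda^{t+1}\|^2\le\sqrt R\,\|h\|_U$, and hence $\|\Delta\lambda^{t+1}\|^2\le c\Gamma R$. Adding $\kappa$ times \eqref{energy} to \eqref{Ldiff}, we obtain
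\[
\cP^t-\cP^{t+1}\ge\tfrac12\|\Delta z^{t+1}\|_U^2+(\bar\rho-\kappa d_{\max}^2)\|\Delta w^{t+1}\|^2+\frac{\kappa-\Gamma}{c\Gamma}\|\Delta\lambda^{t+1}\|^2.
\]

\emph{Lower bound.} We argue as in \cite{proxpda}. Since $G\ge\underline{\cP}$ for $w\in\cW$,
\[
\cP^t-\underline{\cP}\ge c^{-1}\ip{\lambda^t}{\Delta\lambda^t}\ge\frac{\|\lambda^t\|^2-\|\lambda^{t-1}\|^2}{2c}.
\]
So the nonincreasing sequence $\cP^t-\underline{\cP}$ has partial sums bounded below. It therefore has no negative term.

\emph{Proof of \eqref{track}.} Consider the linear map $(h,\mu)\mapsto(\proj_{\cT}(H^THh+A^T\mu),Ah)$ of $\cT\times A\cT$ into itself. An element of its kernel has $h\in\cK$ and $\|Hh\|^2=0$. Then $h=0$ and $\mu\perp A\cT$, so $\mu=0$. The map is thus invertible. For each $w$, the first two conditions in \eqref{kkt} therefore have a unique solution $(z_*(w),\lambda_*(w))\in\cZ\times A\cT$, which is affine in $w$. It satisfies $\cL(z_*,w,\lambda_*)=g(w)$ and $\nabla g(w)=-DHz_*(w)$.

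By \eqref{optz} and the dual step,
\[
\big\|\proj_{\cT}\big(H^T(Hz^t-Dw^t)+A^T\lambda^t\big)\big\|+\|Az^t\|\le C\delta_t.
\]
This bounds $\cG^t$. By invertibility, it also gives
\[
\|z^t-z_*(w^t)\|+\|\proj_{A\cT}\lambda^t-\lambda_*(w^t)\|\le C\delta_t.
\]
The component of $\lambda$ orthogonal to $A\cT$ does not affect $\cL$ on $\cZ$. On $\cZ\times A\cT$, the quadratic function $\cL(\cdot,w^t,\cdot)$ is stationary at $(z_*(w^t),\lambda_*(w^t))$, and its Hessian does not depend on $w^t$. Hence $|\cP^t-g(w^t)|\le C\delta_t^2$. Finally, \eqref{optw} gives
$\slope_{\cC}(w^t)\le\|DH(z_*(w^t)-z^t)+\rho\Delta w^t\|\le C\delta_t$. \qed

\section{Proof of Theorem \ref{thm:global}}\label{app:global}
We prove finite length under the hypothesis of Lemma~\ref{lem:descent}, for either choice of $\cC$. By that lemma, $\cP^t$ decreases to a limit $\cP^\infty$, $\delta_t\to0$, and $g(w^t)\to\cP^\infty$. Every cluster point of $(w^t)$ has zero slope.

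We use the {\L}ojasiewicz inequality in the following form \cite[Theorem 3.1]{bdl}. If a semialgebraic function $\varphi$ has closed domain and is continuous on it, then near each critical point $\bar w$ one has $|\varphi(w)-\varphi(\bar w)|^\tau\le C\dist(0,\partial\varphi(w))$ for some $\tau\in[0,1)$. Apply this to $g$ plus the indicator function of $\cC$. The cluster set is compact, so one exponent $\tau\in[\frac12,1)$ works on a neighborhood of it. With $\pi_t=\cP^t-\cP^\infty$, \eqref{track} then gives $\pi_t^\tau\le C\delta_t$ for large $t$.

If some $\pi_t$ vanishes, the sequence is eventually constant. Otherwise, concavity and \eqref{descent} give
\[
\pi_t^{1-\tau}-\pi_{t+1}^{1-\tau}\ge\frac{\delta_{t+1}^2}{C\delta_t},\qquad\text{so}\qquad2\delta_{t+1}\le\delta_t+C(\pi_t^{1-\tau}-\pi_{t+1}^{1-\tau}).
\]
Summation yields $\sum_t\delta_t<\infty$. By \eqref{optz}, \eqref{optw} and the dual step, the limit $s^*$ satisfies \eqref{kkt} with $\cC$ in place of $\cW$. Also $\min_{t\le T}\delta_t\le\frac2T\sum_{t>T/2}\delta_t=o(1/T)$, and \eqref{track} gives the bound on the gap.

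Now let $\cC=\cW$. The last condition in \eqref{kkt} says that $w_b^*$ is a subgradient of the norm at $(Hz^*)_b$. Up to a constant, $f$ is the smooth function $\frac12\|Hz\|^2$ minus the convex function $\sum_bd_b\|(Hz)_b\|$, restricted to $\cZ\cap\ker A$. Testing the first condition in \eqref{kkt} with vectors in $\cK$ gives Clarke stationarity. \qed

\section{Proof of Lemma \ref{lem:mb}}\label{app:mb}
We use two facts from \cite[Proposition 2.9.10 and Theorem 9.6.2]{bcr}. A semialgebraic set is a finite union of smooth semialgebraic manifolds. The critical values of a smooth semialgebraic map from such a manifold to $\R^m$ form a semialgebraic set of dimension less than $m$, which therefore lies in the zero set of a nonzero polynomial.

\emph{Choice of $\Xi$.} Write $\nabla\phi(v)=Qv+u$. For $\mu\in\R^m$ put $\Omega(\mu)=Q+\operatorname{blockdiag}(\mu_eI_{n_e})$. Split the semialgebraic set $\{\mu:u\in\operatorname{range}\Omega(\mu)\}$ into finitely many smooth semialgebraic manifolds $W$, on each of which $\Omega$ has constant rank. The pseudoinverse of $\Omega$ is smooth on $W$. Hence
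\[
X_W=\{(v,\mu):\mu\in W,\ \Omega(\mu)v+u=0\}
\]
is a smooth semialgebraic manifold, namely an affine bundle over $W$ with fibers parallel to $\ker\Omega(\mu)$. Define $\Phi_W:X_W\to\R^m$ by $\Phi_W(v,\mu)=(\frac12\|v_e\|^2)_e$. Choose $\Xi\ne0$ so that, whenever $\Xi(d)\ne0$, the point $\hat d=(\frac12d_e^2)_e$ is a regular value of every $\Phi_W$.

\emph{Proof of {\rm(a)}.} Let $v$ be a critical point on $\Sigma_d$ with Lagrange multiplier $\mu$. Then $(v,\mu)\in X_W$ for some $W$. Put $\Omega=\Omega(\mu)$ and $Jh=(\ip{v_e}{h_e})_e$. The tangent space of $\Sigma_d$ at $v$ is $\ker J$, and the Riemannian Hessian is the restriction of the form $\Omega$ to $\ker J$. A vector $h$ in the kernel of the Hessian thus satisfies
\[
Jh=0,\qquad\Omega h+J^T\eta=0\quad\text{for some }\eta\in\R^m.
\]

We claim that $\eta=0$. Since $\hat d$ is a regular value, $X_W$ has a tangent vector $(h',\eta')$ at $(v,\mu)$ with $Jh'=\eta$. Differentiating the equation that defines $X_W$ gives $\Omega h'+J^T\eta'=0$. Because $\Omega$ is symmetric,
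\[
\|\eta\|^2=\ip{J^T\eta}{h'}=-\ip{\Omega h}{h'}=-\ip h{\Omega h'}=\ip{Jh}{\eta'}=0.
\]

It follows that $\Omega h=0$, so the whole line $(v+\R h,\mu)$ lies in $X_W$. Thus $(h,0)$ is tangent to $X_W$ and is annihilated by the differential of $\Phi_W$. It is therefore tangent to the manifold $\Phi_W^{-1}(\hat d)$. On this manifold the multiplier is a smooth function of the point, $\mu_e=-\ip{\nabla_e\phi(v)}{v_e}/d_e^2$. Dropping $\mu$ thus embeds it in $\Sigma_d$ as a manifold of critical points. We have shown that its tangent space at $v$ contains the kernel of the Hessian. The reverse inclusion holds for every manifold of critical points.

\emph{Proof of {\rm(b)} and {\rm(c)}.} Choose coordinates $(x,y)$ on $\Sigma_d$, centered at $v$, in which this manifold is $\{y=0\}$. Then $\phi(x,0)=\phi(v)$ and $\nabla\phi(x,0)=0$. By (a), the matrix $\Lambda=\nabla^2_{yy}\phi(0,0)$ is invertible. As $(x,y)\to0$,
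\[
\phi(x,y)-\phi(v)=\tfrac12\ip y{\Lambda y}+o(\|y\|^2),\qquad\nabla_y\phi(x,y)=\Lambda y+o(\|y\|).
\]
This proves (c). It also proves $|\phi-\phi(v)|\le C\|\grad\phi\|^2$ near $v$. Finitely many such neighborhoods cover the compact critical set, so $\cV$ is finite. Outside them, $\|\grad\phi\|$ is bounded away from zero and $\phi$ is bounded. This proves (b). \qed

\section{Proof of Lemma \ref{lem:eb}}\label{app:eb}
For $u\in\R^n$ and $x\in\mathcal B$ we have
\begin{equation}\label{ball}
\|u\|\big(\|u\|+\ip ux\big)\le2\dist(-u,\mathsf N_{\mathcal B}(x))^2.
\end{equation}
Indeed, if $\|x\|<1$ or $\ip ux\ge0$, the distance is $\|u\|$. Otherwise its square is $(\|u\|-\ip ux)(\|u\|+\ip ux)$, and the first factor is at least $\|u\|$.

Given $w\in\cW$, define
\begin{equation}\label{lift}
v_e=\frac{d_e}{\alpha_e}\sum_{b:\,e(b)=e}\varsigma_bw_b,\qquad\sigma_e=\sqrt{d_e^2-\|v_e\|^2}.
\end{equation}
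Then $(v,\sigma)\in\Sigma_d$ and $g(w)=\phi(v)$. With $u_e=\nabla_{v_e}\phi(v)$, the chain rule gives $\nabla_bg(w)=(d_e/\alpha_e)\varsigma_bu_e$ for $e=e(b)$. Block $e$ of the Riemannian gradient at $(v,\sigma)$ has squared norm
\begin{align*}
\|u_e\|^2-\ip{u_e}{v_e/d_e}^2&\le2\|u_e\|\big(\|u_e\|+\ip{u_e}{v_e/d_e}\big)\\
&=\frac{2\alpha_e}{d_e^2}\sum_{b:\,e(b)=e}\|\nabla_bg\|\big(\|\nabla_bg\|+\ip{\nabla_bg}{w_b}\big).
\end{align*}
By \eqref{ball}, $\|\grad\phi(v,\sigma)\|^2\le8(\min_ed_e)^{-2}\slope_{\cW}(w)^2$. Lemma~\ref{lem:mb}(b) now gives \eqref{eb}. \qed

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}
By Lemmas~\ref{lem:descent} and~\ref{lem:eb}, there is $C_1$, independent of $s^0$, such that
\begin{equation}\label{key}
\dist(\cP^t,\cV)+\cG^t+\delta_t^2\le C_1(\cP^{t-1}-\cP^t),\qquad t\ge2.
\end{equation}
Hence $\cP^\infty\in\cV$. Since $\cV$ is finite, $\dist(\cP^t,\cV)=\pi_t:=\cP^t-\cP^\infty$ for large $t$. Then \eqref{key} gives $\pi_t\le\beta_0^2\pi_{t-1}$, where $\beta_0^2=C_1/(1+C_1)$. It also gives $\cG^t+\delta_t^2\le C_1\pi_{t-1}=O(\beta_0^{2t})$. Summing the increments proves the linear rate.

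Next suppose that $t\ge2$ and $\cG^t>\epsilon$. By \eqref{key}, every $p\in[\cP^t,\cP^{t-1}]$ satisfies $\epsilon+\dist(p,\cV)\le(C_1+1)(\cP^{t-1}-\cP^t)$. Therefore
\[
1\le(C_1+1)\int_{\cP^t}^{\cP^{t-1}}\frac{dp}{\epsilon+\dist(p,\cV)}.
\]
These intervals lie in $[\underline{\cP},\cP^1]$ and have disjoint interiors. Bounding the integrand by $\sum_{p'\in\cV}(\epsilon+|p-p'|)^{-1}$, we get
\[
\#\{t\ge1:\cG^t>\epsilon\}\le1+2(C_1+1)|\cV|\log\Big(1+\frac{\cP^1-\underline{\cP}}\epsilon\Big).
\]
Finally, $(z^1,\lambda^1)$ is affine in $s^0$ and $w^1\in\cW$. So $\cP^1-\underline{\cP}\le C(1+\|s^0\|^2)$, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:min}}\label{app:min}
Let $F$ be the iteration map of the normalized algorithm on $\cZ\times\cS\times\R^\ell$. By Appendix~\ref{app:global}, every orbit converges. Its limit $s^*$ satisfies the first two conditions in \eqref{kkt}, and $(DHz^*)_b=\mu_bw_b^*$ for scalars $\mu_b$. Since $w_b^t+\rho^{-1}(DHz^{t+1})_b$ is a nonnegative multiple of $w_b^{t+1}$, we have $\rho+\mu_b\ge0$.

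Let $\mathcal E$ be the tangent space of $\cS$ at $w^*$, and let $\Lambda$ multiply block $b$ by $\mu_b$. Define
\[
\mathcal Q(h,\omega)=\|Hh\|^2-2\ip{D\omega}{Hh}+\ip\omega{\Lambda\omega},\qquad(h,\omega)\in\cK\times\mathcal E.
\]
Call the limit \emph{unstable} if $\mathcal Q$ takes a negative value. Steps 1--3 show that almost no orbit has an unstable limit. Step 4 treats the other limits.

\medskip\noindent\emph{Step 1: preimages of null sets under $F$ are null.}
For fixed $w$, the map $(z,\lambda)\mapsto(z^+,\lambda^+)$ is an affine bijection of $\cZ\times\R^\ell$. Indeed, $\lambda=\lambda^+-cAz^+$, and \eqref{optz} determines $z$ because $P$ is positive definite on $\cT$. For fixed $z^+$, put $u=\rho^{-1}DHz^+$. The map $w_b\mapsto(w_b+u_b)/\|w_b+u_b\|$ is a local diffeomorphism of the sphere outside $\{w_b:\ip{u_b}{w_b}=-1\}$. This set is null because $n\ge2$. The claim follows by applying Fubini's theorem to each of the two substeps.

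\medskip\noindent\emph{Step 2: the backward map has a contracting eigenvalue at an unstable limit.}
Suppose that $s$ and $s^+=F(s)$ are both near $s^*$. Let $u_b^\perp$ be the component of $u_b$ orthogonal to $w_b^+$. Since $w_b+u_b$ is a multiple of $w_b^+$ and $\ip{w_b}{w_b^+}>0$,
\[
w_b=\sqrt{1-\|u_b^\perp\|^2}\;w_b^+-u_b^\perp.
\]
Together with Step 1, this gives $s=\Psi(s^+)$ for a smooth map $\Psi$ defined near $s^*$, with $\Psi(s^*)=s^*$. This holds even if $F$ is not smooth at $s^*$. The derivative $L$ of $\Psi$ at $s^*$ sends $(h',\omega',\eta')\in\cT\times\mathcal E\times\R^\ell$ to the triple $(h,\omega,\eta)$ determined by
\begin{equation}\label{lin}
\begin{gathered}
\rho\omega=(\rho I+\Lambda)\omega'-\proj_{\mathcal E}DHh',\qquad\eta=\eta'-cAh',\\
H^T(Hh'-D\omega)+A^T\eta'+P(h'-h)\in\cT^\perp.
\end{gathered}
\end{equation}

For $\beta\in[0,1)$ put $K_\beta=H^TH+\frac c{1-\beta}A^TA+(1-\beta)P$, which is positive definite on $\cT$. Let $h_\beta(\omega)$ minimize $\|h\|_{K_\beta}^2-2\ip{D\omega}{Hh}$ over $\cT$. The operator
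\[
S_\beta\omega=\big(\rho(1-\beta)I+\Lambda\big)\omega-\beta\proj_{\mathcal E}DHh_\beta(\omega)
\]
on $\mathcal E$ is symmetric and continuous in $\beta$, and
\[
\ip\omega{S_\beta\omega}=\rho(1-\beta)\|\omega\|^2+\ip\omega{\Lambda\omega}+\beta\min_{h\in\cT}\big(\|h\|_{K_\beta}^2-2\ip{D\omega}{Hh}\big).
\]
We have $S_0\succeq0$. For every $h\in\cK$, we also have $\limsup_{\beta\uparrow1}\ip\omega{S_\beta\omega}\le\mathcal Q(h,\omega)$. If $s^*$ is unstable, the smallest eigenvalue of $S_\beta$ thus vanishes at some $\beta\in[0,1)$. Take $\omega'\ne0$ in $\ker S_\beta$, and set $h'=\beta h_\beta(\omega')$ and $\eta'=cAh'/(1-\beta)$. Substitution in \eqref{lin} shows that $(h',\omega',\eta')$ is an eigenvector of $L$ with eigenvalue $\beta$.

\medskip\noindent\emph{Step 3: unstable limits are avoided.}
Work in a chart at an unstable limit. Split the tangent space as $E_1\oplus E_2$, according to the eigenvalues of $L$ of modulus less than $1$ and at least $1$. By Step 2, $E_1\ne\{0\}$. Choose norms and numbers $0<\tau_1<\tau_2<1$ with $\|Lx\|\le\tau_1\|x\|$ on $E_1$ and $\|Lx\|\ge\tau_2\|x\|$ on $E_2$. Use the maximum of the two norms on the sum. Put $\tau=(\tau_1+\tau_2)/2$. Let $O$ be a small bounded open neighborhood of $s^*$ on which Step 2 applies and $\Psi-L$ has Lipschitz constant at most $\tau-\tau_1$.

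Let $x^t=(x_1^t,x_2^t)$ be the difference of two orbits that stay in $O$ forever. Then $\|x^t-Lx^{t+1}\|\le(\tau-\tau_1)\|x^{t+1}\|$, so $\|x_1^t\|\le\tau\|x^{t+1}\|$. If $\|x_1^{t+1}\|\le\|x_2^{t+1}\|$, then also $\|x_2^t\|\ge\tau\|x^{t+1}\|\ge\|x_1^t\|$. Hence the inequality $\|x_1^0\|>\|x_2^0\|$ would persist for all $t$ and force $\|x^{t+1}\|\ge\|x^t\|/\tau$. This is impossible in a bounded set.

So $\|x_1^0\|\le\|x_2^0\|$. The points whose orbits stay in $O$ therefore lie on a Lipschitz graph over a subset of $E_2$, which is a null set. Countably many neighborhoods $O$ cover all unstable limits. An orbit with an unstable limit eventually enters one of the corresponding null sets. By Step 1, its initial point lies in a fixed null set.

\medskip\noindent\emph{Step 4: the other limits are local minimizers.}
Assume $\mathcal Q\ge0$. Take a nonzero $\omega\in\mathcal E$ supported on block $b$, which exists because $n\ge2$. Then $\mathcal Q(0,\omega)\ge0$ gives $\mu_b\ge0$. Suppose that $\mu_b=0$. Then $\xi_{e(b)}(\theta^*)=0$. As the anchors are distinct, one endpoint of this measurement is an unknown position. Moving it gives $h\in\cK$ with $(Hh)_b=\omega_b$. But then $\mathcal Q(\varepsilon h,\omega)=\varepsilon^2\|Hh\|^2-2\varepsilon d_b\|\omega_b\|^2<0$ for small $\varepsilon>0$, a contradiction.

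Writing $\xi_e^*=\xi_e(\theta^*)$, we conclude that $\mu_b=d_b\|\xi^*_{e(b)}\|>0$ for all $b$. The blocks that are normalized in \eqref{algw} converge to $(1+\mu_b/\rho)w_b^*$, so they eventually have norm greater than $1$. From then on the orbit is an orbit of SP-ADMM-JCNL. By Theorem~\ref{thm:linear}, it converges linearly to a KKT point of \eqref{ref}.

The lift \eqref{lift} of $w^*$ is $v_e^*=d_e\xi_e^*/\|\xi_e^*\|$, $\sigma^*=0$. Since $\nabla_{v_e}\phi(v^*)=-\alpha_e\xi_e^*$, it is a critical point on $\Sigma_d$ with multipliers $\hat\mu_e=\alpha_e\|\xi_e^*\|/d_e>0$. Given a tangent vector $(\dot v,\dot\sigma)$, put $\omega_b=\varsigma_b\dot v_{e(b)}/d_b$, so that $\omega\in\mathcal E$. The Riemannian Hessian in this direction is
\[
\ip{\dot v}{\nabla^2\phi\,\dot v}+\sum_e\hat\mu_e(\|\dot v_e\|^2+\dot\sigma_e^2)=\min_{h\in\cK}\mathcal Q(h,\omega)+\sum_e\hat\mu_e\dot\sigma_e^2\ge0.
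\]
By Lemma~\ref{lem:mb}(c), $(v^*,0)$ is a local minimizer of $\phi$ on $\Sigma_d$. For $\theta$ near $\theta^*$, the vectors $v_e(\theta)=d_e\xi_e(\theta)/\|\xi_e(\theta)\|$ are near $v_e^*$. Hence
\[
f(\theta)-\tfrac12\sum_e\alpha_ed_e^2\ \ge\ \phi(v(\theta))\ \ge\ \phi(v^*)\ =\ f(\theta^*)-\tfrac12\sum_e\alpha_ed_e^2.
\]
So $\theta^*$ is a local minimizer of $f$. \qed

\section{Proof of Theorem \ref{thm:ring}}\label{app:ring}
We restrict the algorithm to a rotationally symmetric family of states. We then show that consensus would make an area spanned by the bounded state grow exponentially. Identify $\R^2$ with $\mathbb C$, and put $\vartheta=\pi/N$ and $\varepsilon=c\gamma=4c\sin^2\vartheta$. In Steps 1--3 all constants depend only on $c$.

\medskip\noindent\emph{Step 1: reduction.}
Since every $x_j$ is fixed at $0$, the target variables evolve independently of the others. Consider states in which $y_{j,1}=e^{2\ii j\vartheta}y$, the target direction block of sensor $j$ is $-e^{2\ii j\vartheta}w$, and all target copies on the edge $\{j,j+1\}$ equal $e^{\ii(2j+1)\vartheta}q$. Let the target multipliers for this edge be $ce^{\ii(2j+1)\vartheta}(\sigma\mp\ii\eta\sin\vartheta)$, with the upper sign at sensor $j$ and the lower sign at sensor $j+1$. Here $y,q,\sigma,\eta,w\in\mathbb C$.

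Step \eqref{algz} is a gradient step for $\cL$ on $\cZ$ in the metric $U$. This metric has weight $8c+2$ on $y_{j,1}$ and weight $4c$ on each merged pair of copies. The family is therefore invariant, and \eqref{alg} becomes
\begin{equation}\label{ringrec}
\begin{aligned}
y^+&=\frac y2+\frac{w-\varepsilon\eta+4c(q-\sigma)\cos\vartheta}{8c+2},&q^+&=\frac{q+\sigma+y\cos\vartheta}2,\\
\sigma^+&=\sigma+y^+\cos\vartheta-q^+,&\eta^+&=\eta+y^+,\\
w^+&=(w+y^+/\rho)/\nu,&\nu&=\max\{1,|w+y^+/\rho|\}.
\end{aligned}
\end{equation}
Start from $X^0=(y,q,\sigma,\eta,w)=(\ii,0,0,0,1)$, with all other variables equal to zero. Then $\lambda^0=0$, and $|w^t|\le1$ for all $t$.

With $\chi=(y,q,\sigma)$, the first three equations read $\chi^+=F_\vartheta\chi+b_\vartheta(w-\varepsilon\eta)$, for a real matrix $F_\vartheta$ and a real vector $b_\vartheta$. Eliminating $q$ and $\sigma$ from $(\zeta I-F_\vartheta)\chi=b_\vartheta u$ gives $k_\vartheta(\zeta)y=u$, where
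\[
k_\vartheta(\zeta)=(4c+1)(2\zeta-1)+4c\cos^2\vartheta\,\frac{2\zeta^2-4\zeta+1}{2\zeta^2-2\zeta+1},\qquad k_\vartheta(1)=1+\varepsilon.
\]
The characteristic polynomial of $F_0$ is proportional to $p(\zeta)=a\zeta^3-(a+2)\zeta^2+4\zeta-1$, where $a=16c+4$. Jury's conditions for this cubic are $p(1)>0$, $p(-1)<0$, $a>1$ and $a^2-1>3a-2$. They all hold, so the roots lie in the open unit disk. Hence there are a norm and a number $\tau<1$ with $\|F_\vartheta\|\le\tau$ for all small $\vartheta$.

\medskip\noindent\emph{Step 2: the orbit is bounded and $1\le\nu_t\le1+C/\rho$.}
Let $\bar\chi=(I-F_\vartheta)^{-1}b_\vartheta$, whose first entry is $1/(1+\varepsilon)$. Put $\hat\eta=\varepsilon\eta$ and $\hat\chi=\chi+\hat\eta\bar\chi$. Then
\[
\chi^+=F_\vartheta\hat\chi+b_\vartheta w-\hat\eta\bar\chi,\qquad\hat\chi^+=F_\vartheta\hat\chi+b_\vartheta w+\varepsilon y^+\bar\chi,\qquad\hat\eta^+=\hat\eta+\varepsilon y^+.
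\]
For some $C_1$ we therefore have $|y^++\hat\eta/(1+\varepsilon)|\le C_1(\|\hat\chi\|+1)$, and
\[
|\hat\eta^+|\le\frac{|\hat\eta|}{1+\varepsilon}+\varepsilon C_1(\|\hat\chi\|+1),\qquad\|\hat\chi^+\|\le\tau\|\hat\chi\|+C_1+\varepsilon C_1|y^+|.
\]
Choose $R\ge\|\chi^0\|$ with $\tau R+C_1<R$. For small $\varepsilon$, these inequalities show that the region $\|\hat\chi\|\le R$, $|\hat\eta|\le2C_1(R+1)$ is invariant, and that $|y^+|\le3C_1(R+1)$ on it. This bounds $\nu_t$ as claimed, and it bounds $X^t$ for each fixed $N$.

\medskip\noindent\emph{Step 3: an invariant cone.}
Write \eqref{ringrec} as $X^{t+1}=B(\vartheta,\rho^{-1},\nu_t)X^t$. The $5\times5$ matrix $B$ is real and continuous in its arguments. The exterior product $\omega^t=\operatorname{Re}X^t\wedge\operatorname{Im}X^t$ satisfies
\[
\omega^{t+1}=\big({\textstyle\bigwedge^2}B(\vartheta,\rho^{-1},\nu_t)\big)\omega^t.
\]
In the order $(w,\chi,\eta)$, the matrix $B_0=B(0,0,1)$ is block triangular with diagonal blocks $1,F_0,1$. So $\bigwedge^2B_0$ has the simple eigenvalue $1$, and all its other eigenvalues have modulus less than $1$.

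We check that $\omega^0$ has a nonzero component along the leading eigenvector. Under $B_0$, the orbit of $\operatorname{Re}X^0$ keeps $w=1$. The orbit of $\operatorname{Im}X^0$ keeps $w=0$, and has $\chi^t\to0$ and $\eta^t\to Y:=\sum_{t\ge1}y^t$. Summing the equations for $\sigma$, $q$ and $y$ along this orbit gives, in turn,
\[
\sum_{t\ge1}q^t=Y,\qquad\sum_{t\ge1}\sigma^t=-1,\qquad(8c+2)Y=(8c+1)(Y+1).
\]
So $Y=8c+1$. The $(w,\eta)$ coordinate of $(\bigwedge^2B_0)^t\omega^0$ tends to $Y\ne0$, as required.

Write $\omega=(\omega_1,\omega')$ according to the leading eigenvector and the complementary invariant subspace, oriented so that $\omega_1^0>0$. On that subspace choose a norm in which $\bigwedge^2B_0$ is a strict contraction, and scale it so that $\omega^0$ lies in the cone $\mathcal D=\{\|\omega'\|\le\omega_1\}$. Every matrix close enough to $\bigwedge^2B_0$ maps $\mathcal D\setminus\{0\}$ into the interior of $\mathcal D$. By Step 2, if $C_c$ is large, this applies to all matrices along the orbit. It also applies to $\bigwedge^2B_1$, where $B_1=B(\vartheta,\rho^{-1},1)$. In particular, $\omega^t\in\mathcal D\setminus\{0\}$ for all $t$.

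\medskip\noindent\emph{Step 4: consensus is impossible.}
The matrix $B_1$ fixes $(0,0,0,1,\varepsilon)$. Since $\rho^{-1}>\varepsilon$, the equation
\[
(\zeta-1)k_\vartheta(\zeta)=\zeta(\rho^{-1}-\varepsilon)
\]
has a root $\zeta>1$: the left side vanishes at $1$ and grows quadratically. This root is an eigenvalue of $B_1$, with an eigenvector having $y=1$, $\eta=\zeta/(\zeta-1)$ and $w=\eta/\rho$. So $\bigwedge^2B_1$ has spectral radius $r\ge\zeta>1$.

We use the Perron--Frobenius theorem for cones \cite[Chapter 1]{bp}. If a matrix maps the nonzero vectors of a proper cone into its interior, then its spectral radius has a left eigenvector that is positive on those vectors. Let $\varphi$ be this functional for $\bigwedge^2B_1$ and $\mathcal D$. By compactness, $\varphi(\omega)\ge\|\omega\|/C$ on $\mathcal D$.

Suppose that $Az^t\to0$. Then $2|y^t|\sin\vartheta=|y^t_{j,1}-y^t_{j+1,1}|\to0$, and hence $\nu_t\to1$. It follows that $\varphi(\omega^{t+1})\ge(r-o(1))\varphi(\omega^t)$, with $\varphi(\omega^t)>0$. Thus $\omega^t$ is unbounded, which contradicts Step 2. \qed

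\end{document}
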